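# How many components remove all spurious local minima in regularised factorisation of sparse data?

Claude

*Autonomous unpublished manuscript*

## Abstract

Dokumentov and Hyndman proved that all local minima of $f(UV^T)+\frac12(\|U\|^2+\|V\|^2)$ are global when $f$ is a convex, continuously differentiable function of an $n\times m$ matrix and the factors have $\min(n,m)$ columns. We study how many columns make every local minimum optimal over all widths, for every such $f$ that depends only on a given set of observed cells. No assumption is made on the data. Over all observation patterns with a given connected graph $H$ of jointly observed columns, the exact number is $m+1-\gamma_c(H)$, where $\gamma_c$ is the connected domination number. For each individual pattern we determine the number within a factor of six, and exactly for forests and well-replicated designs. For complete data and penalties $\|KU\|^2$ and $\|LV\|^2$ with $K,L\ne0$, the exact number is $n+m-\max(\operatorname{rank}K,\operatorname{rank}L)$.

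**Keywords:** Matrix factorisation, Spurious local minima, Nuclear norm, Sparse longitudinal data, Roughness penalties, Connected domination

## 1 Introduction

This paper concerns the local minima of

$$J_k(U,V)=f(UV^T)+\tfrac12\left(\|KU\|^2+\|LV\|^2\right), \tag{1}$$

where:

- $U$ is $n\times k$, $V$ is $m\times k$, and $k\ge1$ is called the *width*;
- $\Omega$ is the set of observed cells of an $n\times m$ table, called the *pattern*;
- $f$ is an *$\Omega$-loss*, that is, a convex, continuously differentiable function of the entries in $\Omega$;
- $K$ and $L$ are fixed matrices with $n$ and $m$ columns respectively; and
- $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are the Frobenius norm and inner product.

The ROPES method of Dokumentov and Hyndman (2014) is the case

$$f(Z)=\|W\odot(Y-Z)\|^2, \tag{2}$$

where $Y$ holds the data, the weight matrix $W$ has support $\Omega$, and $\odot$ is the entrywise product. Their Theorem 1 says that if $K$ and $L$ are identity matrices and $k=\min(n,m)$, then every local minimum of (1) is global.

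Let $J_*$ be the infimum of (1) over all widths and all factors, and call a point *optimal* if it attains $J_*$. An optimal point is in particular a global minimum of $J_k$. For identity penalties, $J_*=\inf_Z\{f(Z)+\|Z\|_*\}$, where $\|\cdot\|_*$ is the nuclear norm (Srebro et al., 2005). Given $\Omega$, $K$ and $L$, we call the width $k$ *safe* if, for every $\Omega$-loss, every local minimum of $J_k$ is optimal.

We prove three theorems about safe widths. Each contains the theorem of Dokumentov and Hyndman, and each has a converse. In Section 2 we find the exact threshold over all patterns with a given graph of jointly observed columns, for $K=I$ and a class of smoothing matrices $L$ that includes $I$. In Section 3 we take identity penalties and determine the threshold of every individual pattern within a factor of six. In Section 4 we find the exact threshold for complete data and arbitrary nonzero $K$ and $L$. Section 5 discusses what remains open.

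Under each of our sufficient conditions we prove more than safety: at every non-optimal stationary point, $J_k$ decreases quadratically along some line. So if $f$ is twice continuously differentiable, all second-order stationary points are optimal.

### 1.1 Motivation based on longitudinal designs

In a longitudinal study the rows are subjects and the columns are times. Join two times if some subject is observed at both. We call the result the *design graph*; it is a discrete form of the design plot of sparse functional data analysis (Yao et al., 2005).

The width $\min(n,m)$ takes no account of this graph. Suppose that each subject is observed within a window of $h+1$ consecutive times, where $m\ge h+2$, and that the penalties are identities. We show that the width needed to be safe for all such designs is exactly

$$m+2-\lceil (m-1)/h\rceil. \tag{3}$$

When each subject is seen at two consecutive times, three components are therefore enough, however large $n$ and $m$ are.

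### 1.2 Motivation based on roughness penalties

The theorem of Dokumentov and Hyndman extends by a change of variables to $K$ and $L$ of full column rank. Their motivating model for mortality rates, however, uses second differences in both directions, and these matrices have null spaces. When discussing their convex reformulation, they suggest that the rank condition can be removed by smoothness.

For local minima it cannot be removed. With complete data, $n,m\ge3$ and pure second-difference penalties, non-global local minima occur at widths $\min(n,m)$ and $\min(n,m)+1$, even with unit weights. They disappear at $\min(n,m)+2$.

### 1.3 Connection to low-rank semidefinite programming

It is well known that rank-deficient local minima of factorised convex problems are optimal (Burer and Monteiro, 2005; Bach et al., 2008; Journée et al., 2010). Proposition 1 below is a localised form of that argument. For identity penalties, the second-order version of the result at width $\min(n,m)$ is also known (see McRae and Zhang, 2026, Section 2.2).

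The known guarantees at smaller widths need further hypotheses. Ouyang et al. (2025) and McRae and Zhang (2026) obtain sharp thresholds under restricted strong convexity, which fails as soon as one cell is unobserved. Ge et al. (2016) assume random sampling and incoherent low-rank data. A width of about $\sqrt{2|\Omega|}$ suffices after a generic perturbation of the objective (Bhojanapalli et al., 2018; Boumal et al., 2020; Jang et al., 2024). For semidefinite programs with unit diagonal, Wu (2026) gives a bound in terms of rank-width that applies to "non-flat" stationary points. That proof, like ours, uses directions orthogonal to only some rows of the factor.

On the negative side, Yalcin et al. (2021) construct patterns with many spurious minima for unregularised completion, and O'Carroll et al. (2022) construct spurious minima at linear width for the Max-Cut program. Closest to our examples is that of Bhojanapalli et al. (2018, Section 3), in which a zero row is held in place by orthonormal neighbours. We adapt their idea, replacing the zero row by a connected set of zero rows. To our knowledge, matching upper and lower bounds in terms of the pattern, valid for all convex losses, were not previously available.

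### 1.4 Connection to spanning trees with many leaves

The connected domination number $\gamma_c(H)$ of a connected graph $H$ is the least size of a connected vertex set that is adjacent to every other vertex. If $H$ has $m\ge3$ vertices, then $m-\gamma_c(H)$ is the largest number of leaves in a spanning tree. This quantity is known to bound the zero forcing number (Amos et al., 2015), and hence the nullity of any symmetric matrix whose off-diagonal support is exactly $H$.

Our matrices may vanish on edges of $H$, and their nullity can then be much larger. We bound the rank of a suitable part of the factor instead. The tree-growing argument in Section 3 is in the style of Kleitman and West (1991).

## 2 The exact width for a design graph

For a vertex set $C$ in a graph, $N(C)$ denotes the set of vertices outside $C$ with a neighbour in $C$, and $N[C]=C\cup N(C)$. A vertex set is *connected* if it is nonempty and induces a connected subgraph.

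**Definition 1.** For a graph $H$, let $s(H)=1+\max\{|N(C)|: C\text{ connected}\}$.

If $H$ is connected and has $m$ vertices, then

$$s(H)=m+1-\gamma_c(H). \tag{4}$$

Indeed, if $N[C]$ is not the whole graph, some vertex of $N(C)$ has a neighbour outside $N[C]$. Adding this vertex to $C$ does not decrease $|N(C)|$. The maximum is therefore attained by a dominating set.

**Theorem 1.** *Let $H$ be a graph on $\{1,\dots,m\}$. Let $K=I$, and let every row of $L$ be supported on a clique of $H$.*

*(a) Every $k\ge s(H)$ is safe, for every $n$ and every pattern whose design graph is a subgraph of $H$.*

*(b) Suppose also that $L=\begin{bmatrix}I\\ D\end{bmatrix}$, where the block $D$ may be absent. Then there is a pattern with design graph $H$ such that, for each $k<s(H)$, some loss (2) on this pattern gives $J_k$ a local minimum that is not global.*

Taking $H$ complete and $L=I$ gives the width $m$, and transposing gives $n$. This is the theorem of Dokumentov and Hyndman. By Definition 1, $s(H)<m$ unless one column is adjacent to all the others.

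The proof takes four propositions, which are also used later.

### 2.1 Escaping from a stationary point

We regard $\Omega$ as a bipartite graph whose vertices are the $n$ rows and $m$ columns. For a matrix $G$ supported on $\Omega$, put

$$R=\begin{bmatrix}U\\V\end{bmatrix},\qquad S(G)=\begin{bmatrix}K^TK&G\\G^T&L^TL\end{bmatrix}.$$

The row of $R$ at a vertex $v$ is written $r_v\in\mathbb R^k$. A subscript set selects rows of a factor or a vector, and a principal submatrix of a symmetric matrix. At every width,

$$\tfrac12\langle S(G),RR^T\rangle=\langle G,UV^T\rangle+\tfrac12\left(\|KU\|^2+\|LV\|^2\right). \tag{5}$$

**Proposition 1.** *Let $K$ and $L$ be arbitrary, let $R$ be a stationary point of $J_k$, and put $G=\nabla f(UV^T)$ and $S=S(G)$. Then $SR=0$, and the following hold.*

*(i) If $S\succeq0$, then $R$ is optimal.*

*(ii) Let $w\in\mathbb R^{n+m}$, and let $a\in\mathbb R^k$ be a unit vector such that $Ra$ vanishes at every vertex adjacent in $\Omega$ to a vertex of $\operatorname{supp}w$. Then*

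$$J_k(R+twa^T)=J_k(R)+\tfrac12t^2\,w^TSw+o(t^2).$$

*Proof.* The gradient of $J_k$ at $R$ is $SR$, so $SR=0$. Let $R'$ have any width $k'$, and write $Z=UV^T$ and $Z'=U'V'^T$. By (5),

$$J_{k'}(R')-J_k(R)=\tfrac12\langle S,R'R'^T\rangle+\left[f(Z')-f(Z)-\langle G,Z'-Z\rangle\right].$$

The bracket is nonnegative by convexity, which gives (i).

For $R'=R+twa^T$ the first term equals $\frac12t^2w^TSw$. On an edge $ij$ of $\Omega$,

$$Z'_{ij}-Z_{ij}=t\left(w_i(Ra)_j+w_j(Ra)_i\right)+t^2w_iw_j=t^2w_iw_j.$$

Since $f$ is differentiable and depends only on these entries, the bracket is $o(t^2)$. □

A pair $(w,a)$ as in (ii) with $w^TSw<0$ is an *escape direction*. To show that a width is safe, it is enough to find an escape direction at every stationary point where $S\not\succeq0$.

Call an index set $C$ *negative* for a symmetric matrix $\Sigma$ if $\Sigma_C\not\succeq0$.

**Proposition 2.** *Let $C$ be a minimal negative set for $\Sigma$. Then $\Sigma_C$ is nonsingular, and $C$ is connected in every graph that contains the off-diagonal support of $\Sigma$.*

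*Proof.* If $C$ were disconnected, $\Sigma_C$ would be block diagonal and one block would give a smaller negative set.

Choose $w$ with $w^T\Sigma_Cw<0$. If $\Sigma_Cz=0$ and $z\ne0$, the quadratic form has the same value at every $w+tz$. Some $t$ makes a coordinate of $w+tz$ vanish, again contradicting minimality. □

*Proof of Theorem 1(a).* Let $R$ be stationary with $S\not\succeq0$. Since $K=I$, the Schur complement

$$\Sigma=L^TL-G^TG$$

is not positive semidefinite. Its off-diagonal support lies in $H$, because every row of $L$ and of $G$ is supported on a clique. From $SR=0$ we obtain $U=-GV$ and $\Sigma V=0$.

Let $C$ be a minimal negative set for $\Sigma$, and take neighbourhoods in $H$. Since $C$ is connected, $|N(C)|\le s(H)-1<k$. Hence there is a unit vector $a$ such that $Va$ vanishes on $N(C)$. The rows of $\Sigma Va=0$ indexed by $C$ now read $\Sigma_C(Va)_C=0$. By Proposition 2, $Va$ vanishes on all of $N[C]$.

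Choose $z$ supported on $C$ with $z^T\Sigma z<0$, and put $w=(-Gz,z)$. Then $w^TSw=z^T\Sigma z<0$.

Let $A$ be the set of rows observed in some column of $C$. All observed columns of a row in $A$ lie in $N[C]$, so $Ua=-GVa$ vanishes on $A$. The support of $w$ lies in $A\cup C$, and all its neighbours in $\Omega$ lie in $A\cup N[C]$. Thus $(w,a)$ is an escape direction. □

### 2.2 Constructing spurious minima

Let $e_1,\dots,e_k$ be the standard basis of $\mathbb R^k$.

**Definition 2.** A *trap* of width $k$ consists of a matrix $G$ supported on $\Omega$, a factor $R$ of width $k$, a vertex set $C$ and a symmetric matrix $T$ indexed by $C$, with the following properties. Here $S=S(G)$.

1. $SR=0$ and $R_C=0$.
2. $S-T\succeq0$, where $T$ is padded with zeros, and every proper principal submatrix of $T$ is positive definite.
3. For each $\ell\le k$ there is an edge $c_\ell x_\ell$ of $\Omega$ with $c_\ell\in C$ and $r_{x_\ell}=e_\ell$.
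4. Some vector $w$ that vanishes at $x_1,\dots,x_k$ satisfies $w^TSw<0$.

**Proposition 3.** *Suppose that a trap of width $k$ exists. For every $W$ with support $\Omega$, there are data $Y$ such that $J_k$, with loss (2), has a non-optimal local minimum. For some such $W$ and $Y$, this point is not a global minimum of $J_k$.*

*Proof.* For $\rho>0$ put $Z^0=\rho^2UV^T$, and set $Y_{ij}=Z^0_{ij}-G_{ij}/(2W_{ij}^2)$ on $\Omega$. Expand the square in (2) and use (5). Up to an additive constant that does not depend on the width, the objective is

$$F(R')=\tfrac12\langle S,R'R'^T\rangle+\|W\odot(U'V'^T-Z^0)\|^2. \tag{6}$$

In particular $F(\rho R)=0$.

The vertices $x_\ell$ are distinct and lie outside $C$, and $Z^0$ vanishes on the cells $c_\ell x_\ell$. Writing $\omega_\ell$ for the weights of these cells, we have

$$F(R')\ge\tfrac12\langle T,R'_CR_C'^{\,T}\rangle+\sum_{\ell=1}^k\omega_\ell^2\langle r'_{c_\ell},r'_{x_\ell}\rangle^2. \tag{7}$$

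For fixed $r'_{x_1},\dots,r'_{x_k}$, the right side is a quadratic form in $R'_C$. Let $y_1,\dots,y_k$ be the columns of $R'_C$. When $r'_{x_\ell}=\rho e_\ell$ for all $\ell$, this form is

$$\sum_{\ell=1}^k\left(\tfrac12y_\ell^TTy_\ell+\rho^2\omega_\ell^2\,(y_\ell)_{c_\ell}^2\right).$$

Deleting the index $c_\ell$ from $T$ leaves a positive definite matrix. Taking a Schur complement, we see that each summand is positive definite once $\rho$ is large. Fix such a $\rho$; the choice depends only on $T$ and the $\omega_\ell$.

Positive definiteness persists when the $r'_{x_\ell}$ are moved slightly. So (7) gives $F\ge0$ near $\rho R$, and $\rho R$ is a local minimum. Appending the column $tw$ to $\rho R$ gives the value $\frac12t^2w^TSw+O(t^4)$, which is negative for small $t\ne0$. Hence $\rho R$ is not optimal.

Finally, take weight $1$ on the cells $c_\ell x_\ell$ and weight $\varepsilon$ on the rest of $\Omega$. Then $\rho$ does not depend on $\varepsilon$. By property 4, $F(we_1^T)=\frac12w^TSw+O(\varepsilon^2)$. For small $\varepsilon$ this is a point of width $k$ with a lower value than $\rho R$. □

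**Definition 3.** A vertex set is *thick* if it is connected and has at least two vertices. A *thick star of order $t$* is a family of $t$ disjoint thick sets, one of which (the *centre*) is adjacent to each of the others (the *rays*). For a nonempty pattern, $\kappa(\Omega)$ is the largest order of a thick star in $\Omega$.

**Proposition 4.** *For identity penalties, a trap of width $k$ exists whenever $k<\kappa(\Omega)$.*

*Proof.* Take a thick star with centre $C$ and $k$ rays. In ray $\ell$ choose an edge $x_\ell x'_\ell$ such that $x_\ell$ has a neighbour $c_\ell\in C$.

Let $A$ be the adjacency matrix of the subgraph induced by $C$. By the Perron–Frobenius theorem, its largest eigenvalue is strictly greater than that of every proper principal submatrix. So for some $\tau>0$, the matrix $T=I-\tau A$ has a negative eigenvalue while all its proper principal submatrices are positive definite.

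Let $G$ equal $-\tau$ on the edges inside $C$, $-1$ on the edges $x_\ell x'_\ell$, and zero elsewhere. Put $r_{x_\ell}=r_{x'_\ell}=e_\ell$, and let all other rows of $R$ be zero. Then $S$ is the direct sum of $T$, of $k$ blocks $\begin{bmatrix}1&-1\\-1&1\end{bmatrix}$, and of an identity matrix. Properties 1–3 follow. For property 4, take an eigenvector of $T$ with a negative eigenvalue and extend it by zeros. □

*Proof of Theorem 1(b).* Form a pattern $\Omega_0$ with one row for each vertex of $H$, observed at that vertex, and one row for each edge, observed at its two ends. Its design graph is $H$.

Let $C_0$ attain the maximum in Definition 1. As a centre, take $C_0$ together with all rows observed in $C_0$. As rays, take each column of $N(C_0)$ together with its vertex row. This is a thick star of order $s(H)$. By Proposition 4, for each $k<s(H)$ there is a trap on $\Omega_0$ for identity penalties. Let $S_0$ be its matrix $S$.

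To include $D$, add one row to the pattern for each row of $D$, observed on the support of that row. The design graph is still $H$. Append the rows of $D$ to $G$, and the rows of $-DV$ to $U$. Split a vector into parts $y$, $y'$ and $z$ on the old rows, the new rows and the columns. The quadratic form of the new matrix $S$ is then

$$(y,z)^TS_0\,(y,z)+\|y'+Dz\|^2.$$

The second form is positive semidefinite and vanishes on the columns of the new $R$, so properties 1–3 persist. Property 4 persists if $w$ is extended by $y'=-Dz$. Proposition 3 now applies. □

Both parts of Theorem 1 are now established.

**Corollary 1.** *Let $h\ge1$ and $m\ge h+2$. Let $K=I$, and let $L$ consist of $I$ stacked on any weighted difference matrices of order at most $h$. A width is safe for all patterns in which each row is observed within $h+1$ consecutive columns if and only if it is at least (3).*

*Proof.* Apply Theorem 1 to the graph that joins columns at distance at most $h$. A connected dominating set has least element at most $h+1$, greatest element at least $m-h$, and gaps at most $h$. Its size is therefore at least $c=\lceil(m-1)/h\rceil-1$. The set $\{h+1,2h+1,\dots,ch+1\}$ attains this bound. Now use (4). □

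## 3 The width for an individual pattern

A particular pattern may need fewer components than the worst pattern with the same design graph. The next theorem shows that, up to a constant factor, thick stars are the only obstruction. Let $\mu(\Omega)$ be the size of a largest matching in $\Omega$. Every thick set contains an edge, so $\kappa(\Omega)\le\mu(\Omega)\le\min(n,m)$.

**Theorem 2.** *Let $K$ and $L$ be identity matrices, let $\Omega$ be any nonempty pattern, and write $\kappa=\kappa(\Omega)$.*

*(a) Every $k\ge\min\{\mu(\Omega),\,6\kappa-5\}$ is safe.*

*(b) No $k<\kappa$ is safe. For each such $k$ and every $W$ with support $\Omega$, some loss (2) has a non-optimal local minimum. For suitable $W$, this point is not a global minimum of $J_k$.*

*(c) If $\Omega$ is a forest, or if every column has at least $2m$ observed cells, then $k$ is safe if and only if $k\ge\kappa$. In the second case $\kappa=s(H)$, where $H$ is the design graph.*

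Part (b) follows from Propositions 3 and 4. For the other parts we need two more propositions. The first converts the search for an escape direction into a question about graphs. Call an induced matching in a connected graph *removable* if the graph stays connected whenever at most one end of each matching edge is deleted.

**Proposition 5.** *For identity penalties, let $R$ be stationary with $S\not\succeq0$. Then there are a thick set $X$, a matching $M$ disjoint from $X$, and an integer $d\ge0$ such that:*

*(i) $M$ covers $N(X)$, and at most $\kappa-1$ edges of $M$ are adjacent to $X$;*

*(ii) the subgraph induced by $X$ has a removable induced matching with $d$ edges, and $|X|\ge3$ if $d\ge1$;*

*(iii) an escape direction exists if $k>|N(X)|+d$.*

*Proof.* Choose a matching $M$ that is maximal subject to the uncovered vertices forming a negative set for $S$. The empty matching has this property. Some component $X$ of the uncovered subgraph is negative. It is thick, since $S$ has unit diagonal. The edges of $M$ adjacent to $X$ cover $N(X)$, and they are the rays of a thick star with centre $X$. This proves (i). By the maximality of $M$,

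$$\text{every negative subset of $X$ meets every edge inside $X$.} \tag{8}$$

Put $\mathcal K=\ker S_X$ and $d=\dim\mathcal K$. The vectors $a$ for which $Ra$ vanishes on $N(X)$ form a space of dimension at least $k-|N(X)|$. For each of them, $SRa=0$ gives $(Ra)_X\in\mathcal K$. If $k>|N(X)|+d$, some unit vector $a$ therefore has $Ra=0$ on $N[X]$. Choose $w$ supported on $X$ with $w^TSw<0$. Then $(w,a)$ is an escape direction, which proves (iii).

For $v\in X$, let $\varphi_v$ be the functional $z\mapsto z_v$ on $\mathcal K$. Adding an element of $\mathcal K$ to $w$ does not change $w^TSw$. If the $\varphi_v$ with $v\in B$ are linearly independent, this element can be chosen to cancel $w$ on $B$. Hence

$$\text{if the $\varphi_v$, $v\in B$, are independent, then $X\setminus B$ is negative.} \tag{9}$$

By (8) and (9), the functionals at the two ends of any edge inside $X$ are dependent.

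Choose $p_1,\dots,p_d$ whose functionals form a basis of the dual of $\mathcal K$. Row $p_i$ of the equation $S_Xz=0$ expresses $\varphi_{p_i}$ as a combination of the functionals at its neighbours in $X$. So some neighbour $q_i$ has $\varphi_{q_i}\ne0$, and $\varphi_{q_i}$ must be a multiple of $\varphi_{p_i}$. For $i\ne j$, an end of $p_iq_i$ and an end of $p_jq_j$ have independent functionals, so they are distinct and non-adjacent. The edges $p_iq_i$ thus form an induced matching.

Let $B$ contain at most one end of each of these edges. By (9) and Proposition 2, $X\setminus B$ contains a connected negative set $C$. Every vertex of $X\setminus C$ has a neighbour in $X$, and by (8) this neighbour is in $C$. Hence $X\setminus B$ is connected, and the matching is removable.

Finally, a singular symmetric $2\times2$ matrix with unit diagonal is positive semidefinite. So $d\ge1$ forces $|X|\ge3$. □

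**Proposition 6.** *Let $X$ be a connected bipartite graph with at least three vertices. If $X$ has a removable induced matching with $d$ edges, then $d\le4(\kappa(X)-1)$.*

*Proof.* Assume $d\ge1$. Call the matching edges *links*. Call the components that remain after deleting all their ends *hubs*. There is at least one hub, because the matching is induced and $X$ is connected with at least three vertices.

Every hub is thick. For if a hub were a single vertex, we could isolate it by deleting from each link the end on the opposite side of the bipartition.

Let $\mathcal B$ be the graph whose nodes are the hubs and links, with adjacency inherited from $X$. It is connected, and each of its edges joins a hub to a link.

Call a link *strong* if each of its ends is adjacent to at least two hubs, and *weak* otherwise. In each weak link, keep an end that is adjacent to at most one hub and delete the other end. The graph stays connected. Each kept end now has all its neighbours in one hub, so deleting the kept ends also preserves connectivity. Thus the hubs and strong links induce a connected subgraph of $\mathcal B$.

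*Growing a tree.* In the first step, take any hub as the root and attach all adjacent links as its children. Each later step *expands* a strong link that is already in the tree, as follows:

1. All adjacent hubs that are not yet in the tree become its children.
2. Each link that is not yet in the tree, and is adjacent to one of these hubs, becomes a child of one such hub.

After every step, the tree contains all links adjacent to its hubs.

Call a link *solitary* if the step that added it added exactly one hub and exactly one link. Expand every strong link once, with the rule that a strong solitary link is expanded immediately after it is added. By the connectivity shown above, the final tree spans $\mathcal B$.

When a solitary link is added, its parent is the only adjacent hub in the tree. So if the link is strong, all its other adjacent hubs become its children.

*Counting links.* Let $\lambda$ be the number of childless nodes. The sum of (number of children $-\,1$) over the other nodes is $\lambda-1$. Hence at most $\lambda-1$ nodes have two or more children, and at most $2(\lambda-1)$ nodes have a sibling. We divide the links into three classes.

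- *Links that are not solitary.* Either such a link has a sibling, or it is the only child of a hub that has a sibling. Assigning to it the link itself or that hub, respectively, is injective. So there are at most $2(\lambda-1)$ of these links.
- *Solitary links with exactly one child, which itself has exactly one child.* Call these *serial*, and let $t$ be their number.
- *Other solitary links.* Either the link itself, or else its only child, has no children or at least two. This again gives an injective assignment. So there are at most $\lambda+(\lambda-1)$ of these links.

Consequently

$$d\le4\lambda-3+t. \tag{10}$$

*Gaining a ray from each serial link.* We modify the tree, keeping its nodes as disjoint thick sets, each adjacent to its parent. Process the serial links in order of decreasing depth.

Let $pq$ be serial, with parent $A$ and child $B$. It has a child, so it is strong. It is also solitary, so $A$ and $B$ are its only adjacent hubs. Therefore each of $p$ and $q$ is adjacent to both $A$ and $B$. Because of the order of processing, neither hub has yet been altered.

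Choose neighbours $b_p$ of $p$ and $b_q$ of $q$ in $B$. They are distinct because $X$ is bipartite. By deleting an edge from a spanning tree of $B$, partition $B$ into connected sets $B_p\ni b_p$ and $B_q\ni b_q$. The sets $\{p\}\cup B_p$ and $\{q\}\cup B_q$ are thick, adjacent to each other, and both adjacent to $A$.

The only child of $B$ is adjacent to one of these sets, say the first. Replace the two nodes $pq$ and $B$ by the first set, with parent $A$. Give it two children: the former child of $B$, and the second set. This creates one new childless node. It does not change the number of children of any other node, so the remaining serial links can be processed in the same way.

The final tree has $\lambda+t$ childless nodes. They are the rays of a thick star whose centre is the union of the other nodes. Hence $\lambda+t\le\kappa(X)-1$, and (10) gives the result. □

*Proof of Theorem 2(a) and (c).* Let $R$ be stationary with $S\not\succeq0$.

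Suppose first that $k\ge\mu(\Omega)$. A nonzero minor of $G$ gives a matching of the same size, so $\operatorname{rank}G\le\mu(\Omega)$. The nullity of $S$ is the number of singular values of $G$ equal to $1$, and at least one singular value exceeds $1$. Since $SR=0$, we get $\operatorname{rank}R\le\mu(\Omega)-1<k$. A unit vector $a$ with $Ra=0$ then gives an escape direction.

Next take $X$, $M$ and $d$ from Proposition 5. We have $|N(X)|\le2(\kappa-1)$, and Proposition 6 gives $d\le4(\kappa-1)$. So an escape direction exists whenever $k>6(\kappa-1)$. This proves (a).

If $\Omega$ is a forest, an edge of $M$ has at most one end adjacent to $X$, since otherwise there would be a cycle. Also $d=0$, because in a tree with at least three vertices every edge has an end whose deletion disconnects the tree. Hence $|N(X)|+d\le\kappa-1$, and every $k\ge\kappa$ is safe.

Finally, suppose that every column has at least $2m$ observed cells. Let $C_0$ attain the maximum in Definition 1 for the design graph $H$. Take a spanning tree of $C_0$, and one edge from $C_0$ to each vertex of $N(C_0)$. For each of these at most $m-1$ edges, choose a row observed at both ends. Choose one more row observed in $C_0$. Together with $C_0$, these at most $m$ rows form a thick set adjacent to every column of $N(C_0)$.

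Each of the at most $m-1$ columns of $N(C_0)$ can now be paired greedily with its own adjacent row outside this set. Thus $\kappa\ge s(H)$. By Theorem 1(a) every $k\ge s(H)$ is safe, and part (b) then forces $\kappa=s(H)$. □

## 4 The exact width for singular penalties

We now allow any $K$ and $L$.

**Theorem 3.** *Put $k_0=n+m-\max(\operatorname{rank}K,\operatorname{rank}L)$.*

*(a) Every $k\ge k_0$ is safe, for every pattern.*

*(b) Let $K,L\ne0$, and let all cells be observed. For each $k<k_0$ and every $W$ without zero entries, some loss (2) has a non-optimal local minimum. If $k\ge\min(n,m)$, this point is not a global minimum of $J_k$.*

*Proof.* Write $\alpha=\operatorname{rank}K$ and $\beta=\operatorname{rank}L$. By symmetry, assume $\alpha\ge\beta$.

(a) Let $R$ be stationary with $S\not\succeq0$. Since $K^TK$ is a principal submatrix of $S$, the matrix $S$ has at least $\alpha$ positive eigenvalues. It also has a negative one, so its nullity is at most $k_0-1$. Thus $Ra=0$ for some unit vector $a$, and Proposition 1 gives an escape direction.

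(b) Choose invertible $P$ and $Q$ such that

$$P^TK^TKP=\operatorname{diag}(I_\alpha,0),\qquad Q^TL^TLQ=\operatorname{diag}(I_\beta,0).$$

We first build a trap in the coordinates $U=P\tilde U$, $V=Q\tilde V$. Let $C$ consist of row 1 and column 1, and put $\tilde G_{11}=-2$ and $T=\begin{bmatrix}1&-2\\-2&1\end{bmatrix}$. Consider the following disjoint vertex sets:

- the pairs {row $i$, column $i$} with $2\le i\le\beta$;
- the single rows $i>\alpha$;
- the single columns $j>\beta$.

There are $k_0-1$ of them. Choose $k$, and give the vertices of the $\ell$th chosen set the vector $e_\ell$. Put $\tilde G_{ii}=-1$ for each chosen pair. Let all other rows of $\tilde R$ and all other entries of $\tilde G$ be zero. Each chosen vertex is adjacent to $C$, and each unpenalised vertex contributes a zero block to $S$. As in Proposition 4, we have a trap.

Choose $c>0$ such that $\|W\odot(PEQ^T)\|\ge c\|E\|$ for all $E$. Apply the proof of Proposition 3 with all weights equal to $c$. Then replace the last term of (6) by

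$$\|W\odot(U'V'^T-Z^0)\|^2,\qquad Z^0=P\tilde Z^0Q^T.$$

The new term is at least as large as the old one, and it also vanishes at $\rho\tilde R$. So this point is still a local minimum. Appending the column $tw$ still lowers the value, because the new term is then $O(t^4)$.

By (5), the modified function is, up to a constant, the objective (1)–(2) with

$$Y_{ij}=Z^0_{ij}-\frac{G_{ij}}{2W_{ij}^2},\qquad G=P^{-T}\tilde GQ^{-1}.$$

It remains to show that $\inf J_k=J_*$ when $k\ge\min(n,m)$. Say $m\le n$; the other case is symmetric. Given factors of width greater than $m$, multiply both on the right by an orthogonal matrix so that only the first $m$ columns of $V$ can be nonzero. Deleting the remaining columns of both factors leaves $UV^T$ unchanged and does not increase the penalty. Padding with zero columns changes nothing. Hence, at these widths, a non-optimal point is not a global minimum. □

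For second differences the ranks are $n-2$ and $m-2$, so $k_0=\min(n,m)+2$, as stated in Section 1.2. The condition $K,L\ne0$ in part (b) cannot simply be omitted. When both penalties vanish, width $\min(n,m)$ already excludes non-global local minima (Laurent and von Brecht, 2018).

## 5 Discussion, limitations and extensions

We have replaced the width $\min(n,m)$ by thresholds that reflect the observation pattern and the null spaces of the penalties. The sufficient conditions hold for every data set and need no perturbation of the objective. Under them, and for twice continuously differentiable losses, every non-optimal stationary point is a strict saddle. This is the property used in results on gradient descent with random initialisation (Lee et al., 2016). We do not obtain convergence rates.

The thresholds describe the worst case. Our counterexamples use specially constructed data, and a particular data set may need far fewer components. Formula (3) also shows that the gain depends strongly on the design: the width is constant for $h=1$, but about $m/2$ for $h=2$.

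The exact threshold is hard to compute in general. For identity penalties, the pattern $\Omega_0$ of Section 2.2 has least safe width $s(H)$. Finding this width is therefore at least as hard as the maximum leaf spanning tree problem, which is NP-hard (Garey and Johnson, 1979, problem ND2).

Three questions remain. We have not determined the best constant in Theorem 2(a). That theorem is limited to identity penalties, and a counterpart for general $K$ and $L$ would be useful. Finally, Proposition 1 uses differentiability, so our thresholds do not cover the absolute-error loss.
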